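# STRUCTURE AND DIMENSION OF LOCALLY CLOSED PARATINGENTIALLY LIPSCHITZIAN SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Chao introduced paratingentially Lipschitzian sets as a class of nonconvex constraint sets on which derivative criteria for the relative Aubin property remain valid. We ask whether such a set can be a fractal, and show that in finite dimensions it cannot. Near any point where a set is locally closed and paratingentially Lipschitzian, with an arbitrary modulus, its Hausdorff and topological dimensions equal the same integer $D$. It is covered by finitely many Lipschitz graphs of dimension at most $D$, and it is a Lipschitz manifold around each point of a dense relatively open subset. The proof rests on two further finite-dimensional results. First, a locally closed set is a Lipschitz graph near any point where its paratingent and limiting normal cones meet only at the origin. Second, a set-valued mapping with the Aubin property has a linear selection in a suitable blow-up, with norm equal to the Lipschitz modulus.

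**Keywords.** Paratingentially Lipschitzian set; Relative Aubin property; Paratingent cone; Lipschitz manifold; Rectifiability; Linear selection.

## 1. INTRODUCTION

When the parameter of an optimization problem or a generalized equation is confined to a set $\Omega$, stability of the solution mapping is expressed by the Aubin property relative to $\Omega$. Whether generalized derivatives detect this property depends on $\Omega$. They do when $\Omega$ is closed and convex [2]. Shi and Chao [1] showed that they do whenever $\Omega$ is locally closed and *paratingentially Lipschitzian*, which means that for some $\kappa\ge1$,

$$\|x'-x\|\le\kappa\,\|\operatorname{Proj}_{T_\Omega(x)}(x'-x)\| \tag{1.1}$$

for all $x,x'\in\Omega$ near the reference point. In words, from each point one can set out toward any other point at an angle of at most $\arccos(1/\kappa)$. This angle may be arbitrarily close to a right angle. The class contains convex sets, smooth manifolds, prox-regular sets and $o(1)$-convex sets, and it is noted in [1] that it is much larger. We ask how irregular its members can be. In particular, can a paratingentially Lipschitzian set be a fractal?

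The answer is known for some subclasses. Federer [3] proved that sets of positive reach are rectifiable and have integer dimension, and Rataj and Zajíček [4] refined this description. These sets satisfy (1.1) with $\kappa\to1$ at small scales, and their theory uses convex tangent cones and unique nearest points. Neither is available under (1.1). For arcs, (1.1) is a quantitative form of the increasing chords property, which forces finite length [5]; see [6] for self-contracted curves. A qualitative version for planar polygons and graph drawings is studied in greedy routing [7, 8]. We know of no structure theorem for sets of arbitrary dimension and arbitrary $\kappa$.

The first contribution of this paper is such a theorem (Theorem 5.1). A locally closed set satisfying (1.1) is a Lipschitz manifold around each point of a dense relatively open subset. If $D$ is the largest dimension of these manifolds, the set is locally covered by finitely many Lipschitz graphs of dimension at most $D$. Their number and Lipschitz constants are bounded in terms of $\kappa$ and the ambient dimension. Hence the set has Hausdorff dimension $D$ and locally finite $D$-dimensional measure. The theorem also applies to the closed $(\varepsilon,\delta)$-regular sets of [9] for every $\varepsilon<1$. For stability theory, it implies that off a nowhere dense subset of $\Omega$, relative stability is ordinary stability in a bi-Lipschitz chart.

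The second contribution is a pointwise criterion (Theorem 4.1). If $\Omega$ is locally closed at $\bar x$ and

$$T^p_\Omega(\bar x)\cap N_\Omega(\bar x)=\{0\}, \tag{1.2}$$

then $\Omega$ is a Lipschitz graph near $\bar x$. The converse holds after a linear change of variables. Tests for a graph over a *prescribed* subspace are classical, and cone characterizations of $C^1$ manifolds are known [10]. Condition (1.2) prescribes neither a subspace nor a dimension. Its proof follows the pattern of the strainer argument of Burago, Gromov and Perelman [11], in which an open map of maximal rank is shown to be injective.

That pattern requires a linear structure which (1.1) does not visibly provide. The third contribution supplies it (Theorem 3.1 and Corollary 3.1). A mapping with the Aubin property may have no continuous selection, but some blow-up of its graph always contains the graph of a linear map. For single-valued mappings, the existence of such a blow-up follows from Rademacher's theorem. Our proof adapts to set-valued mappings the idea that an extremal direction forces linear behavior, which is found in Fitzpatrick [12] and in the affine approximation theory of [13].

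Section 2 collects preliminaries. Section 3 constructs linear selections, and Section 4 proves the criterion (1.2). Section 5 contains the structure theorem, examples and consequences for relative stability. Section 6 concludes.

**Notation.** Throughout, $X,E,F$ are finite-dimensional real Hilbert spaces and $n=\dim X$. We write $\pi_L$ for the orthogonal projection onto a subspace $L$, and identify $X$ with $L\times L^\perp$. The closed unit ball is $\mathbb B$, the $k$-dimensional Hausdorff measure is $\mathcal H^k$, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$.

## 2. PRELIMINARIES

**Definition 2.1** (Cones). Let $x\in\Omega\subset X$. The tangent cone $T_\Omega(x)$ consists of the limits of $(x_j-x)/t_j$, and the paratingent cone $T^p_\Omega(x)$ of the limits of $(x_j-x_j')/t_j$, where $x_j,x_j'\to x$ in $\Omega$ and $t_j\downarrow0$. The regular normal cone $\widehat N_\Omega(x)$ is the polar of $T_\Omega(x)$. The limiting normal cone $N_\Omega(x)$ consists of the limits of regular normals at points of $\Omega$ tending to $x$.

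All these cones are closed, $T^p_\Omega(x)=-T^p_\Omega(x)$, and $N_\Omega(\cdot)$ is outer semicontinuous on $\Omega$.

**Definition 2.2** (Paratingentially Lipschitzian Sets, [1, Definition 3.2]). The set $\Omega$ is paratingentially Lipschitzian at $\bar x\in\Omega$ if (1.1) holds for some $\kappa\ge1$ and all $x,x'\in\Omega\cap V$, where $V$ is a neighborhood of $\bar x$.

Every $u\in\operatorname{Proj}_{T_\Omega(x)}(d)$ satisfies $\langle u,d-u\rangle=0$ [1, Lemma 3.2]. Thus (1.1) is equivalent to

$$\operatorname{dist}(x'-x,T_\Omega(x))\le\theta\|x'-x\|,\qquad \theta:=\sqrt{1-\kappa^{-2}}<1. \tag{2.1}$$

**Definition 2.3** (Manifold Points). A point $x\in\Omega$ is a *manifold point of dimension $k$* if, near $x$, the set $\Omega$ coincides with the graph of a Lipschitz map $g:L\to L^\perp$, where $L$ is a $k$-dimensional subspace.

**Definition 2.4** (Blow-ups). A *blow-up* of a nonempty closed set $\Gamma$ is a Painlevé–Kuratowski limit of sets $(\Gamma-z_j)/r_j$ with $z_j\in\Gamma$ and $r_j>0$. If $\Omega$ is locally closed at $\bar x$, a *local blow-up of $\Omega$ at $\bar x$* is a limit of sets $(\Omega-z_j)/r_j$ with $z_j\to\bar x$ in $\Omega$ and $r_j\to0$.

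In the local definition we may replace $\Omega$ by its intersection with a small closed ball about $\bar x$. Each of the sequences above has a convergent subsequence, because its terms contain the origin [14, Theorem 4.18].

**Lemma 2.1** (Properties of Blow-ups). *Let $\Gamma$ be nonempty and closed, and let $\Omega$ be locally closed at $\bar x\in\Omega$.*

(i) *The blow-ups of $\Gamma$ form a family that is closed under taking limits and blow-ups. So do the local blow-ups of $\Omega$ at $\bar x$.*

(ii) *Every local blow-up $\Gamma'$ of $\Omega$ at $\bar x$ satisfies $\Gamma'-\Gamma'\subset T^p_\Omega(\bar x)$, and $N_{\Gamma'}(z)\subset N_\Omega(\bar x)$ for all $z\in\Gamma'$.*

(iii) *For each $v\in N_\Omega(\bar x)$, some local blow-up of $\Omega$ at $\bar x$ lies in $\{z:\langle v,z\rangle\le0\}$.*

*Proof.* (i) Suppose $\Gamma_j\to\Gamma'$, $z\in\Gamma'$ and $r>0$. Choose $y_j\in\Gamma_j$ with $y_j\to z$. Then $(\Gamma_j-y_j)/r\to(\Gamma'-z)/r$. Convergence of nonempty closed sets is metrizable [14, Theorem 4.42], so diagonal sequences give the assertion.

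(ii) The first inclusion follows from the definitions. For the second, write $\Gamma'=\lim\Omega_j$ with $\Omega_j=(\Omega-z_j)/r_j$, and let $v$ be a proximal normal to $\Gamma'$ at $z$. For small $t>0$, the point $z$ is the unique nearest point of $\Gamma'$ to $z+tv$. Nearest points $y_j\in\Omega_j$ to $z+tv$ therefore converge to $z$. We have
$$(z+tv-y_j)/t\in\widehat N_\Omega(z_j+r_jy_j),\qquad z_j+r_jy_j\to\bar x,$$
so $v\in N_\Omega(\bar x)$. Every limiting normal is a limit of proximal normals [14, Exercise 6.18], which proves the inclusion.

(iii) Take $v_j\in\widehat N_\Omega(x_j)$ with $x_j\to\bar x$ and $v_j\to v$. For fixed $j$, any limit of $(\Omega-x_j)/r$ along a sequence $r\to0$ lies in $T_\Omega(x_j)\subset\{z:\langle v_j,z\rangle\le0\}$. Now take a diagonal sequence. □

Recall that $S:E\rightrightarrows F$ has the *Aubin property relative to $\Omega\subset E$* at $(\bar x,\bar y)\in\operatorname{gph}S|_\Omega$ if this graph is locally closed there and
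$$S(x')\cap W\subset S(x)+\ell\|x-x'\|\mathbb B\qquad(x,x'\in\Omega\cap V)$$
for some $\ell\ge0$ and some neighborhoods $V$ of $\bar x$ and $W$ of $\bar y$. The property is *strong* if, in addition, $S$ has a single-valued localization on $\Omega$. For $\Omega=E$ this is the ordinary Aubin property, and the infimum of the constants $\ell$ is $\operatorname{lip}S(\bar x;\bar y)$.

**Theorem 2.1** (Mordukhovich Criterion, [15], [14, Theorem 9.40]). *Let $\operatorname{gph}S$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}S$, and put $N=N_{\operatorname{gph}S}(\bar x,\bar y)$. Then $S$ has the Aubin property at $(\bar x,\bar y)$ if and only if $N\cap(E\times\{0\})=\{0\}$. In that case $\operatorname{lip}S(\bar x;\bar y)$ is the least $\ell\ge0$ such that $\|a\|\le\ell\|\xi\|$ for all $(a,\xi)\in N$.*

## 3. LINEAR SELECTIONS OF STABLE MAPPINGS

### 3.1. Definition.

**Definition 3.1** (Multigraphs). A nonempty closed set $\Gamma\subset E\times F$ is an *$\ell$-multigraph* if for all $(p,w)\in\Gamma$ and $q\in E$ there is $w'\in F$ with
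$$(q,w')\in\Gamma,\qquad\|w'-w\|\le\ell\|q-p\|.$$
We call $(q,w')$ a *lift* of $q$ from $(p,w)$.

Equivalently, $\Gamma$ is the graph of a closed-valued mapping that is defined on all of $E$ and is $\ell$-Lipschitz in the Hausdorff distance. By local compactness, there is a least admissible $\ell$, and blow-ups of $\ell$-multigraphs are $\ell$-multigraphs.

The following global form of Theorem 2.1 is standard; we include the proof.

**Lemma 3.1** (Normals and Lifts). *Let $\Gamma\subset E\times F$ be nonempty and closed, and let $\ell\ge0$. If $\|a\|\le\ell\|\xi\|$ for every regular normal $(a,\xi)$ at every point of $\Gamma$, then $\Gamma$ is an $\ell$-multigraph.*

*Proof.* Fix $(p_0,w_0)\in\Gamma$, $q\in E$ and $\delta>0$. The coercive function
$$\varphi(p,w)=(\ell+\delta)\|p-q\|+\sqrt{\|w-w_0\|^2+\delta^2}$$
attains its minimum over $\Gamma$ at some $(p,w)$. If $p\ne q$, then $-\nabla\varphi(p,w)$ is a regular normal $(a,\xi)$ with $\|a\|=\ell+\delta$ and $\|\xi\|<1$, contrary to the hypothesis. Hence $p=q$. Comparison with $\varphi(p_0,w_0)$ gives $\|w-w_0\|\le(\ell+\delta)\|q-p_0\|+\delta$. Let $\delta\to0$. □

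### 3.2. Linear Selections in Blow-ups.

**Theorem 3.1** (Linear Selection). *Let $\Gamma\subset E\times F$ be a multigraph with least constant $\ell$. Then some blow-up of $\Gamma$ contains the graph of a linear map $A:E\to F$ with $\|A\|=\ell$.*

*Proof.* We use induction on $\dim E$. If $\ell=0$, which includes the case $\dim E=0$, then $\Gamma-z\supset E\times\{0\}$ for any $z\in\Gamma$, and we take $A=0$. Suppose $\ell>0$.

*Step 1: an extremal half-space.* By Lemma 3.1, for all large $j$ there is a unit regular normal $(a_j,\xi_j)$ to $\Gamma$ with $\|a_j\|>(\ell-1/j)\|\xi_j\|$. Apply Lemma 2.1(iii) to each of them and pass to a limit. We obtain a blow-up $\Gamma_1$ and a unit vector $(a,\xi)$ such that
$$\Gamma_1\subset\{(p,w):\langle a,p\rangle+\langle\xi,w\rangle\le0\},\qquad\|a\|\ge\ell\|\xi\|.$$
Lifting $a$ from the origin gives
$$\|a\|^2\le\ell\|a\|\,\|\xi\|. \tag{3.1}$$
Hence $\|a\|=\ell\|\xi\|\ne0$. After normalization, there are unit vectors $e\in E$ and $\xi\in F$ such that
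$$\Gamma_1\subset H:=\{(p,w):\langle\xi,w\rangle\le\ell\langle e,p\rangle\}.$$
Put $u=(e,\ell\xi)$, which lies in the boundary hyperplane $\partial H$.

*Step 2: a line in $\partial H$.* Every $\ell$-multigraph $\Gamma_*\subset H$ has the property
$$z\in\Gamma_*\cap\partial H,\ \ t\ge0\quad\Longrightarrow\quad z-tu\in\Gamma_*. \tag{3.2}$$
Indeed, let $(p-te,w')$ be a lift from $z=(p,w)$. Then $\|w'-w\|\le\ell t$, while membership in $H$ gives $\langle\xi,w'-w\rangle\le-\ell t$. These two inequalities force $w'=w-\ell t\xi$.

In particular $-tu\in\Gamma_1$ for all $t\ge0$. Let $\Gamma_2$ be a limit of $\Gamma_1+t_ju$ with $t_j\to\infty$. It is a blow-up of $\Gamma$, and $\mathbb Ru\subset\Gamma_2\subset H$.

*Step 3: the parallel lines form a multigraph.* Define
$$\Gamma'=\{(p,w)\in e^\perp\times\xi^\perp:\ (p,w)+\mathbb Ru\subset\Gamma_2\}.$$
This set is closed and contains the origin. We claim that it is an $\ell$-multigraph in $e^\perp\times\xi^\perp$.

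Fix $(p,w)\in\Gamma'$, $q\in e^\perp$ and $s,T>0$. In $\Gamma_2$, lift $q+se$ from the point $(p,w)+(s+T)u$, and write the lift as $(q,w+h)+su$. The lifting inequality and membership in $H$ give
$$\|h-T\ell\xi\|^2\le\ell^2\big(\|q-p\|^2+T^2\big),\qquad\langle\xi,h\rangle\le0.$$
Expanding the square yields
$$\|h\|^2+2T\ell\,|\langle\xi,h\rangle|\le\ell^2\|q-p\|^2. \tag{3.3}$$
Let $T\to\infty$ and take a cluster point $h_s$ of the vectors $h$. By (3.3), $h_s\in\xi^\perp$ and $\|h_s\|\le\ell\|q-p\|$. The point $(q,w+h_s)+su$ lies in $\Gamma_2\cap\partial H$, so (3.2) gives
$$(q,w+h_s)+tu\in\Gamma_2\qquad\text{for all }t\le s.$$
Now let $s\to\infty$ and take a cluster point $h_\infty$ of $h_s$. Then $(q,w+h_\infty)\in\Gamma'$ and $\|h_\infty\|\le\ell\|q-p\|$. This proves the claim.

*Step 4: induction.* By the induction hypothesis, some limit of sets $(\Gamma'-z_j)/r_j$, with $z_j\in\Gamma'$, contains the graph of a linear map $A':e^\perp\to\xi^\perp$ with $\|A'\|\le\ell$. Since $\Gamma'+\mathbb Ru\subset\Gamma_2$, a subsequential limit of $(\Gamma_2-z_j)/r_j$ contains $\operatorname{gph}A'+\mathbb Ru$. This subspace is the graph of
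$$A(se+p)=s\ell\xi+A'p\qquad(s\in\mathbb R,\ p\in e^\perp).$$
The two summands are orthogonal, so $\|A\|=\ell$. By Lemma 2.1(i), the limit is a blow-up of $\Gamma$. □

### 3.3. Local Version.

**Corollary 3.1** (Linear Selections under the Aubin Property). *Let $S:E\rightrightarrows F$ have the Aubin property at $(\bar x,\bar y)$. There exist a linear map $A$ with $\|A\|=\operatorname{lip}S(\bar x;\bar y)$, points $(x_j,y_j)\to(\bar x,\bar y)$ in $\operatorname{gph}S$, and positive numbers $r_j\to0$ such that*
$$\sup_{\|u\|\le r_j}\operatorname{dist}\big(y_j+Au,\ S(x_j+u)\big)=o(r_j).$$

*Proof.* Put $\ell=\operatorname{lip}S(\bar x;\bar y)$. By Theorem 2.1 and Lemmas 2.1(ii) and 3.1, every local blow-up of $\operatorname{gph}S$ at $(\bar x,\bar y)$ is an $\ell$-multigraph.

One of these has least constant exactly $\ell$. This is clear if $\ell=0$. Otherwise Theorem 2.1 and compactness give a normal $(a,\xi)$ with $\|a\|=\ell\|\xi\|\ne0$. Lemma 2.1(iii) gives a local blow-up in the corresponding half-space, and the argument for (3.1) shows that its least constant is at least $\ell$.

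Theorem 3.1 now yields a local blow-up $\lim(\operatorname{gph}S-(x_j,y_j))/r_j$ that contains $\operatorname{gph}A$, with $\|A\|=\ell$. Uniformly for $\|u\|\le r_j$, the point $(x_j+u,y_j+Au)$ is therefore within $o(r_j)$ of $\operatorname{gph}S$. The Aubin property converts this into the stated estimate. □

**Remark 3.1.** The base points must be allowed to move. On $\mathbb C$, the mapping $S(re^{i\phi})=\{\pm re^{i\phi/2}\}$ is Lipschitz and positively homogeneous, and has no continuous selection near the origin. Its graph is unchanged by dilations about the origin, and contains no graph of a linear map.

## 4. CRITERION FOR LIPSCHITZ MANIFOLDS

We first record the classical test for a prescribed subspace.

**Lemma 4.1** (Graphs over a Given Subspace). *Let $\Omega\subset X$ be locally closed at $\bar x\in\Omega$, and let $L$ be a subspace. Then $\Omega$ coincides near $\bar x$ with the graph of a Lipschitz map $L\to L^\perp$ if and only if*
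$$T^p_\Omega(\bar x)\cap L^\perp=\{0\}\quad\text{and}\quad N_\Omega(\bar x)\cap L=\{0\}. \tag{4.1}$$

*Proof.* Suppose $\Omega$ is locally the graph of an $\ell$-Lipschitz map. By the definition of $T^p_\Omega$ and Theorem 2.1,
$$\|w\|\le\ell\|p\|\ \text{ for }(p,w)\in T^p_\Omega(\bar x),\qquad\|a\|\le\ell\|\xi\|\ \text{ for }(a,\xi)\in N_\Omega(\bar x). \tag{4.2}$$
This gives (4.1).

Conversely, the first condition in (4.1) and compactness of the unit sphere give a constant $K$ with $\|x-x'\|\le K\|\pi_L(x-x')\|$ for $x,x'\in\Omega$ near $\bar x$. By the second condition and Theorem 2.1, the mapping $L\rightrightarrows L^\perp$ with graph $\Omega$ has the Aubin property at $\bar x$. So $\pi_L$ maps every neighborhood of $\bar x$ in $\Omega$ onto a neighborhood of $\pi_L\bar x$ in $L$. Thus $\Omega$ is locally the graph of a Lipschitz map on a ball of $L$, and this map extends to $L$. □

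**Theorem 4.1** (Coordinate-Free Criterion). *Let $\Omega\subset X$ be locally closed at $\bar x\in\Omega$. If*
$$T^p_\Omega(\bar x)\cap N_\Omega(\bar x)=\{0\}, \tag{4.3}$$
*then $\bar x$ is a manifold point. Its dimension is the largest dimension of a subspace contained in $T^p_\Omega(\bar x)$.*

*Moreover, $\bar x$ is a manifold point of $\Omega$ if and only if $B\Omega$ satisfies (4.3) at $B\bar x$ for some invertible linear map $B:X\to X$.*

*Proof.* Write $C=T^p_\Omega(\bar x)$ and $N=N_\Omega(\bar x)$. Let $E\subset C$ be a subspace of the largest possible dimension $k$. By (4.3), the closed cone $N$ meets $E$ only at the origin. Hence there is $\ell$ with
$$\|\pi_Ev\|\le\ell\|\pi_{E^\perp}v\|\qquad(v\in N).$$
By Lemmas 2.1(ii) and 3.1, every local blow-up of $\Omega$ at $\bar x$ is an $\ell$-multigraph in $E\times E^\perp$. Theorem 3.1 and Lemma 2.1(i) then give a local blow-up $\Gamma$ that contains a $k$-dimensional subspace $L$.

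We claim that $\Gamma=L$. Suppose $y\in\Gamma\setminus L$. By Lemma 2.1(ii), $C$ contains $L$ and $y+L$. Since $C$ is a cone and $C=-C$, it contains $L+\mathbb Ry$. This subspace has dimension $k+1$, contradicting the choice of $k$.

Applying Lemma 2.1(ii) to $\Gamma=L$ gives
$$L\subset C,\qquad L^\perp\subset N.$$
Together with (4.3), these inclusions imply (4.1). So $\bar x$ is a manifold point of dimension $k$.

For the last assertion, note that $B$ transforms paratingent cones by $B$ and normal cones by $(B^*)^{-1}$. Thus (4.1) holds for $B\Omega$ and $L$ exactly when it holds for $\Omega$ and $B^*L$, and manifold points are preserved by $B$. This proves the "if" part. For the "only if" part, contract $L^\perp$ until the graph has Lipschitz constant $\ell<1$. By (4.2), a vector $(p,w)$ in both cones then satisfies $\|w\|\le\ell\|p\|\le\ell^2\|w\|$, so it is zero. □

The graph of the strict graphical derivative $D_*S(\bar x;\bar y)$ is $T^p_{\operatorname{gph}S}(\bar x,\bar y)$. The coderivative is defined by $u\in D^*S(\bar x;\bar y)(v)\iff(u,-v)\in N_{\operatorname{gph}S}(\bar x,\bar y)$. Theorem 4.1 therefore gives a derivative test for a mapping to be graphically Lipschitzian in the sense of [14, Definition 9.66].

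**Corollary 4.1** (Graphically Lipschitzian Mappings). *Let $\operatorname{gph}S$ be locally closed at $(\bar x,\bar y)\in\operatorname{gph}S$. Suppose that*
$$v\in D_*S(\bar x;\bar y)(u),\quad u\in D^*S(\bar x;\bar y)(-v)\quad\Longrightarrow\quad(u,v)=0.$$
*Then, in suitable orthogonal coordinates on $E\times F$, the set $\operatorname{gph}S$ is near $(\bar x,\bar y)$ the graph of a single-valued Lipschitz map.*

## 5. STRUCTURE OF PARATINGENTIALLY LIPSCHITZIAN SETS

In this section $V\subset X$ is open, and $G:=\Omega\cap V$ is nonempty and relatively closed in $V$.

### 5.1. Normal Form.

**Proposition 5.1** (Chords and Normals). *Let $\kappa\ge1$ and $\theta=\sqrt{1-\kappa^{-2}}$. Inequality (1.1) holds for all $x,x'\in G$ if and only if*
$$\langle v,x'-x\rangle\le\theta\|v\|\,\|x'-x\|\qquad\text{for all }x,x'\in G,\ v\in N_\Omega(x). \tag{5.1}$$

*Proof.* Put $d=x'-x$ and let $u\in\operatorname{Proj}_{T_\Omega(x)}(d)$. Assume (1.1), or equivalently (2.1). For $v\in\widehat N_\Omega(x)$,
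$$\langle v,d\rangle\le\langle v,d-u\rangle\le\theta\|v\|\,\|d\|.$$
Passing to limits in $x$ and $v$ gives (5.1).

Conversely, choose $t_j\downarrow0$ with $\operatorname{dist}(x+t_ju,\Omega)=o(t_j)$. For large $j$, let $x+t_ju_j$ be a nearest point of $\Omega$ to $x+t_jd$. Then $\|d-u_j\|\le\|d-u\|+o(1)$, so a subsequence of $(u_j)$ converges to some $u'\in\operatorname{Proj}_{T_\Omega(x)}(d)$. The vectors $d-u_j$ are proximal normals, so $v:=d-u'\in N_\Omega(x)$. By (5.1), $\|v\|^2=\langle v,d\rangle\le\theta\|v\|\,\|d\|$, which is (2.1). □

Inequality (5.1) is the condition of $(\varepsilon,\delta)$-regularity from [9], with $\varepsilon=\theta$.

### 5.2. Structure Theorem.

**Theorem 5.1** (Structure and Dimension). *Suppose that (1.1) holds for all $x,x'\in G$. Put $M=(4\kappa+1)^{n(n+1)/2}$.*

(i) *The manifold points form a dense relatively open subset of $G$. Let $D$ be their largest dimension.*

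(ii) *The set $G$ is the union of at most $M$ relatively closed sets $G_P$, indexed by subspaces $P$ with $\dim P\le D$, such that*
$$\|x'-x\|\le2\kappa\|\pi_P(x'-x)\|\qquad(x\in G_P,\ x'\in G). \tag{5.2}$$
*In particular, $G_P$ is the graph of a $2\kappa$-Lipschitz map defined on a subset of $P$.*

(iii) *The topological, Hausdorff and Assouad dimensions of $G$ all equal $D$. Moreover, $\mathcal H^D(G)>0$ and*
$$\mathcal H^D\big(G\cap(x+r\mathbb B)\big)\le M\omega_D(2\kappa r)^D\qquad(x\in X,\ r>0).$$

(iv) *For $\mathcal H^D$-almost every $x\in G$, the cone $T_\Omega(x)$ is a $D$-dimensional subspace.*

*Proof.* (i) Openness follows from Definition 2.3. For each $v\in X$, the finite function $x\mapsto\operatorname{dist}(v,N_\Omega(x))$ is lower semicontinuous on the locally compact space $G$. By Baire's theorem it is continuous at the points of a residual set. These functions are $1$-Lipschitz in $v$. Using a countable dense set of vectors $v$, we find a dense set of points $x\in G$ at which all of them are continuous.

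We show that each such $x$ satisfies (4.3). Suppose a unit vector $c$ lies in $T^p_\Omega(x)\cap N_\Omega(x)$. Write
$$c=\lim_{j\to\infty}\frac{x_j'-x_j}{\|x_j'-x_j\|},\qquad x_j,x_j'\to x\text{ in }G.$$
By continuity there are $v_j\in N_\Omega(x_j)$ with $v_j\to c$. Then (5.1) gives $1\le\theta$, a contradiction. By Theorem 4.1, $x$ is a manifold point.

(ii) Call a manifold point *flat* if the map $g$ in some representation from Definition 2.3 is differentiable at the corresponding point. By (i) and Rademacher's theorem, flat points are dense in $G$. At a flat point the tangent cone is a subspace of dimension at most $D$.

Choose a maximal family of orthogonal projections on $X$ whose mutual distances in operator norm are at least $1/(2\kappa)$. Comparing volumes in the space of self-adjoint operators shows that it has at most $M$ members. For each member $\pi_P$ with $\dim P\le D$, let $G_P$ be the set of all $x\in G$ that satisfy (5.2) for every $x'\in G$. This set is relatively closed.

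Let $x$ be flat, with tangent space $Q$. Some member of the family satisfies $\|\pi_P-\pi_Q\|<1/(2\kappa)<1$, so $\dim P=\dim Q\le D$. For $d=x'-x$ with $x'\in G$, inequality (1.1) gives
$$\|d\|\le\kappa\|\pi_Qd\|\le\kappa\|\pi_Pd\|+\tfrac12\|d\|.$$
Hence $x\in G_P$. The finitely many relatively closed sets $G_P$ thus cover a dense subset of $G$, and therefore cover $G$.

(iii) By (5.2), $G_P\cap(x+r\mathbb B)$ is a $2\kappa$-Lipschitz image of a subset of a ball of radius $r$ in $P$. This gives the measure estimate. It also shows that for $0<\rho<r$ the set $G\cap(x+r\mathbb B)$ can be covered by $K(r/\rho)^D$ balls of radius $\rho$, where $K$ depends only on $n$ and $\kappa$. Thus the Assouad dimension is at most $D$.

By (i), $G$ contains a bi-Lipschitz copy of a $D$-dimensional ball. Hence $\mathcal H^D(G)>0$ and the topological dimension is at least $D$. The Hausdorff dimension always lies between the other two.

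(iv) If $D=0$, then $G$ is finite. Otherwise it suffices to consider sets $G_P$ with $\dim P=D$. Extend the map whose graph is $G_P$ to a Lipschitz map $g:P\to P^\perp$. Almost every $p\in\pi_P(G_P)$ is a density point of $\pi_P(G_P)$ at which $g$ is differentiable. At $x=p+g(p)$ we then have $T_{G_P}(x)=\operatorname{gph}Dg(p)$.

For $x'\in G$ tending to $x$, density provides $x''\in G_P$ with $\|\pi_P(x'-x'')\|=o(\|x'-x\|)$. By (5.2), $\|x'-x''\|=o(\|x'-x\|)$. Therefore $T_\Omega(x)=T_{G_P}(x)$. □

For small $\kappa$, the last assertion can be strengthened.

**Proposition 5.2** (Manifold Points Almost Everywhere). *In Theorem 5.1, suppose also that $\kappa<\sqrt2$. Then every $x\in G$ whose tangent cone is a $D$-dimensional subspace is a manifold point. In particular, $\mathcal H^D$-almost every point of $G$ is a manifold point.*

*Proof.* The case $D=0$ is trivial. Put $L=T_\Omega(x)$ and $\alpha=\arccos(1/\kappa)<\pi/4$. Letting $x'\to x$ in (5.1) shows that $N_\Omega(x)\cap L=\{0\}$.

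Let $c\in T^p_\Omega(x)$ be a unit vector. Since flat points are dense, we can write $c=\lim(x_j'-x_j)/\|x_j'-x_j\|$ with $x_j,x_j'\to x$ in $G$ and $x_j$ flat. Along a subsequence, $T_\Omega(x_j)$ converges to a subspace $Q$ with $\dim Q\le D$.

Apply (1.1) at $x_j$ and pass to the limit. The vector $c$ makes an angle of at most $\alpha$ with $Q$, and so does $x'-x$ for each $x'\in G\setminus\{x\}$. The same is then true of every nonzero vector of $L$. Hence $\dim Q=D$, and the largest principal angle between $L$ and $Q$ is at most $\alpha$.

It follows that $c$ makes an angle of at most $2\alpha<\pi/2$ with $L$. Thus $T^p_\Omega(x)\cap L^\perp=\{0\}$, and Lemma 4.1 applies. □

### 5.3. Examples Showing the Role of the Assumptions.

Closedness cannot be omitted from Theorem 5.1, since every dense subset of $X$ satisfies (1.1) with $\kappa=1$. The next two examples concern its conclusions.

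**Example 5.1** (Lipschitz Regularity Is Optimal). Consider the graph of a map with Lipschitz constant $\ell<1$. By (4.2), the angle between a chord and a normal is at least $\pi/2-2\arctan\ell>0$. So the graph is paratingentially Lipschitzian by Proposition 5.1. Such a map can fail to be differentiable on a dense set, and then no open piece of its graph is a $C^1$ manifold.

**Example 5.2** (Several Dimensions Can Occur). Let
$$\Omega=\{(s,t):s\ge|t|\}\cup\{(s,0):s\le0\}\subset\mathbb R^2.$$
Both pieces are convex cones. If $x\ne0$ and $x'$ lie in different pieces, then $-x$ is tangent at $x$ and makes an angle of at most $\pi/4$ with $x'-x$. Hence (1.1) holds with $\kappa=\sqrt2$. There are manifold points of dimensions one and two, and the origin is not a manifold point.

Finally, the uniform angle in (1.1) cannot be replaced by the mere possibility of approaching every target.

**Example 5.3** (A Fractal Without the Uniform Angle). Let $\Omega$ be the Apollonian gasket, obtained from a closed disc by removing pairwise disjoint open discs. Given distinct $x,x'\in\Omega$, follow the segment from $x$ to $x'$, and replace each passage through a removed disc by a shorter boundary arc with the same endpoints. The radii of the discs tend to zero, so this gives a continuous path in $\Omega$.

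Each of these arcs lies on one side of the line through $x'$ and the center of its disc. Hence the distance to $x'$ decreases strictly along the whole path. Nevertheless, the Hausdorff dimension of $\Omega$ lies strictly between $1$ and $2$ [16].

### 5.4. Consequence for Relative Stability.

**Corollary 5.1** (Generic Reduction to Ordinary Stability). *Let $\Omega$ be locally closed and paratingentially Lipschitzian at $\bar x$. There are a neighborhood $V$ of $\bar x$ and a dense relatively open subset $U$ of $\Omega\cap V$ with the following property.*

*For each $x\in U$ there is a bi-Lipschitz map $\phi$ from an open subset of some $\mathbb R^k$ onto a neighborhood of $x$ in $\Omega$. For every $S:X\rightrightarrows F$ and $y\in S(x)$, the mapping $S$ has the (strong) Aubin property relative to $\Omega$ at $(x,y)$ if and only if $S\circ\phi$ has the ordinary (strong) Aubin property at $(\phi^{-1}(x),y)$.*

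*Proof.* Let $U$ be the set of manifold points given by Theorem 5.1(i), and take $\phi(p)=p+g(p)$ as in Definition 2.3. Local closedness of the graph, single-valuedness of a localization and the Aubin inclusion are all preserved by a bi-Lipschitz change of parameter. □

**Remark 5.1.** Hausdorff and topological dimensions are bi-Lipschitz invariants. If they differ for a closed set, then by Theorem 5.1(iii) no bi-Lipschitz image of that set in a Euclidean space is paratingentially Lipschitzian at all of its points. Thus no such change of parameters brings the whole of the Sierpiński carpet or the Apollonian gasket within the hypotheses of [1].

## 6. CONCLUSIONS

We have shown that locally closed paratingentially Lipschitzian sets in finite dimensions are rectifiable and have integer dimension, however large the modulus. The proof produced a coordinate-free test for Lipschitz graphs in terms of the paratingent and normal cones. It also showed that the Lipschitz modulus of a mapping with the Aubin property is the norm of a linear selection in a blow-up.

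Two questions remain open. For $\kappa\ge\sqrt2$, we have proved that the set of non-manifold points is nowhere dense, but not that it is $\mathcal H^D$-null. We also do not know whether the measure bound in Theorem 5.1(iii) can be made independent of $\kappa$, as the length bound can for arcs with increasing chords.

## REFERENCES

[1] Z. Shi and M. Chao. Stability analysis of parameterized models relative to nonconvex constraints. Preprint.

[2] K. W. Meng, M. H. Li, W. F. Yao, and X. Q. Yang. Lipschitz-like property relative to a set and the generalized Mordukhovich criterion. *Math. Program.*, 189:455–489, 2021.

[3] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

[4] J. Rataj and L. Zajíček. On the structure of sets with positive reach. *Math. Nachr.*, 290:1806–1829, 2017.

[5] D. G. Larman and P. McMullen. Arcs with increasing chords. *Proc. Cambridge Philos. Soc.*, 72:205–207, 1972.

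[6] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 25:1211–1239, 2015.

[7] M. Nöllenburg, R. Prutkin, and I. Rutter. Partitioning graph drawings and triangulated simple polygons into greedily routable regions. arXiv:1509.05635.

[8] P. Bose, I. Kostitsyna, and S. Langerman. Self-approaching paths in simple polygons. arXiv:1703.06107.

[9] H. H. Bauschke, D. R. Luke, H. M. Phan, and X. Wang. Restricted normal cones and the method of alternating projections: theory. *Set-Valued Var. Anal.*, 21:431–473, 2013.

[10] F. Bigolin and G. H. Greco. Geometric characterizations of $C^1$ manifolds in Euclidean spaces by tangent cones. *J. Math. Anal. Appl.*, 396:145–163, 2012.

[11] Yu. Burago, M. Gromov, and G. Perelman. A. D. Alexandrov spaces with curvature bounded below. *Russian Math. Surveys*, 47(2):1–58, 1992.

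[12] S. Fitzpatrick. Differentiation of real-valued functions and continuity of metric projections. *Proc. Amer. Math. Soc.*, 91:544–548, 1984.

[13] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.*, 9:1092–1127, 1999.

[14] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[15] B. S. Mordukhovich. Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions. *Trans. Amer. Math. Soc.*, 340:1–35, 1993.

[16] D. W. Boyd. The residual set dimension of the Apollonian packing. *Mathematika*, 20:170–174, 1973.
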